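# Piecewise Convex Geometric Models for Temporally Attributed Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bourgaux, Ozaki and Pan showed that a satisfiable temporally attributed DL-Lite ontology may have no convex geometric model, and recovered convex models by restricting the language. We keep the language and ask how much convexity must be given up: concept regions stay convex, while each role region may be a union of $k$ convex sets. Among the ontologies that have a model on a given finite simple graph, the worst-case value of $k$ is exactly twice the queue number of the graph. The lower bound holds for a fixed TBox with two time points. We then construct ontologies of size $O(b^2)$, without role assertions, that need at least $2^{(b-1)/2}$ pieces in every finite dimension. Both lower bounds rely on the attribute $\mathsf{between}$. In a Horn fragment with closed specifiers and constant time values, $2\delta+7$ pieces suffice for the regions expressible in that fragment, where $\delta$ is the degeneracy of the data.

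## 1 Introduction

Geometric models [8] are knowledge graph embeddings that respect an ontology. Individuals are vectors, concepts and roles are regions, usually convex, and the axioms hold at every point of the space. Bourgaux, Ozaki and Pan [4] carried this notion over to temporally attributed description logics (DLs), where facts have annotations such as a time point or an interval. They found a satisfiable ontology with no convex model. Their positive result [4, Theorem 12] excludes negative role inclusions, temporal attributes on roles, and the attributes $\mathsf{before}$, $\mathsf{after}$ and $\mathsf{between}$.

Their counterexample disappears once a role region may be split in two. One might therefore hope to extend the theorem to the whole language by allowing a few convex pieces per role. We show that this is impossible, and we measure what is needed. Call a model *$k$-convex* if its concept regions are convex and its role regions are unions of at most $k$ convex sets.

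We prove the following.

- If an ontology has a model on a finite simple graph $\Gamma$, it has a $2\,\mathrm{qn}(\Gamma)$-convex model, where $\mathrm{qn}$ is the queue number. For *every* $\Gamma$, one fixed TBox with suitable data needs exactly this many pieces.
- Existential restrictions alone can force superpolynomially many pieces. There are ontologies of size $O(b^2)$, with one assertion, whose optimal $k$ lies between $2^{(b-1)/2}$ and $2^b$.
- Consider ontologies with closed specifiers, constant time values, and no set variables, $\mathsf{before}$, $\mathsf{after}$ or $\mathsf{between}$. If only the regions of such specifiers are constrained, $2\delta+7$ pieces suffice on $\delta$-degenerate data. Linear dependence on $\delta$ is necessary.

All our lower bounds hold under the weaker requirement of the third item. They thus isolate the cost of $\mathsf{between}$: on cubic graphs with $n$ vertices, it raises the worst-case number of pieces from at most $13$ to $\Omega(n^{1/6})$.

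Section 2 gives the definitions, and Sections 3 to 5 present the three results. Section 6 discusses related work and Section 7 concludes. Full proofs are in the appendix.

## 2 Piecewise Convex Geometric Models

### 2.1 Temporally Attributed DLs

We recall the logic DL-Lite$^{\mathcal H,\mathbb T,@}_{horn}$ [4, 12].

**Syntax.** A *specifier* is *closed*, $[a_1{:}v_1,\dots,a_n{:}v_n]$, *open*, $\lfloor a_1{:}v_1,\dots,a_n{:}v_n\rfloor$, or a set variable $X$. The attributes $a_i$ are annotation names. A value is an annotation name, an object variable, or an expression $X.a$, which stands for all values of $a$ in $X$. Temporal attributes take time points or intervals in place of names. *Ground* means free of variables.

Roles $P,Q$ have the form $R@S$ or $R^-@S$, and basic concepts $B$ have the form $A@S$ or $\exists P$. An *ontology* is a finite set of

- assertions $A(a)@S$ and $R(a,b)@S$ with $S$ ground and closed (the ABox), and
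- inclusions $P\sqsubseteq Q$, $\;P\sqsubseteq\neg Q$, $\;B_1\sqcap\dots\sqcap B_r\sqsubseteq B$ and $B_1\sqcap\dots\sqcap B_r\sqsubseteq\bot$ (the TBox).

A prefix $X{:}S$ may restrict a set variable. Object variables on the right of an inclusion must also occur on its left (*safety*). Unlike in [4], an omitted specifier is the empty *closed* one.

**Semantics.** An interpretation $\mathcal I$ has a domain of individuals, a domain of annotations, and an interval of $\mathbb N$ as its timeline. Time points in specifiers are taken from this timeline. For each concept or role name $E$ and each finite set $F$ of non-temporal attribute–value pairs, $\mathcal I$ provides an extension $E_F$ and a *snapshot* $E_{F,j}$ for each time $j$.

The tuples in $E_F$ *carry* the annotation set $F$. A tuple carries $F$ together with a non-empty set of temporal pairs if it lies in some $E_{F,j}$ and meets the condition of each of these pairs:

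- for $\mathsf{time}{:}t$, $\mathsf{since}{:}t$, $\mathsf{until}{:}t$ and $\mathsf{during}{:}J$, it lies in $E_{F,j}$ for *all* $j=t$, $j\ge t$, $j\le t$ and $j\in J$, respectively;
- for $\mathsf{before}{:}t$, $\mathsf{after}{:}t$ and $\mathsf{between}{:}J$, it lies in $E_{F,j}$ for *some* $j<t$, $j>t$ and $j\in J$, respectively.

Under a variable assignment, a closed specifier or set variable denotes one annotation set, and an open specifier denotes all supersets of its pairs. Then $(E@S)^{\mathcal I}$ consists of the tuples that carry a set denoted by $S$. The DL constructors have their usual meaning, and inclusions must hold under all assignments allowed by their prefix. A model is *finite* if its domain of individuals is finite.

A *Horn specifier* is a closed specifier without set variables, $\mathsf{before}$, $\mathsf{after}$ or $\mathsf{between}$, whose temporal values are constant time points or constant non-empty intervals. An ontology is *Horn* if all its specifiers are. It may contain negative role inclusions and temporal attributes on roles.

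### 2.2 Geometric Models

**Definition 1 (Geometric Model).** An *$m$-dimensional geometric model* of $\mathcal O$ is a model of $\mathcal O$ whose domain of individuals is $\mathbb R^m$. We write $\eta(a)$ for the vector of $a$. For ground $S$, the extensions $\eta(A@S)\subseteq\mathbb R^m$ and $\eta(R@S)\subseteq\mathbb R^{2m}$ are its *regions*.

Pairs are formed by concatenation. The other pairings allowed in [4] are linear bijections and give the same results. In [4], the interpretation is derived from the regions, with an auxiliary annotation marking open specifiers. We use the interpretation directly. Our lower bounds for ontologies with closed specifiers use only ground instances of axioms and the temporal conditions, so they hold under either definition.

**Definition 2 ($k$-Convexity).** A geometric model is *$k$-convex* if, for every ground $S$, each $\eta(A@S)$ is convex and each $\eta(R@S)$ is a union of at most $k$ convex sets, called *pieces*. It is *weakly $k$-convex* if this holds for every ground Horn specifier $S$.

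Pieces may overlap and need not be closed. Convexity in the sense of [4] is the case $k=1$.

**Example 3.** The following is a simplified form of [4, Example 10]. Assert $R(a,a)$ and $R(b,b)$ at time $0$, assert $R(a,b)$ and $R(b,a)$ at time $1$, and require $\exists R@[\mathsf{during}{:}[0,1]]\sqsubseteq\bot$. Convex snapshots would both contain $(u,u)$, where $u$ is the midpoint of $\eta(a)$ and $\eta(b)$. Two pieces suffice: take $\eta(a)=0$, $\eta(b)=1$, and

$$\eta(R@[\mathsf{time}{:}0])=\{(0,0)\}\cup(0,1]^2,\qquad \eta(R@[\mathsf{time}{:}1])=(\{0\}\times(0,1])\cup((0,1]\times\{0\}).\quad\triangleleft$$

## 3 Finite Models and the Queue Number

A *digraph* on a finite set $V$ is a non-empty set $D\subseteq V\times V$ of arcs. A *model on $D$* has $V$ as its domain of individuals, and every pair that occurs in one of its roles is an arc of $D$. We view a simple graph with at least one edge as the digraph containing both orientations of each edge.

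**Definition 4.** Given a linear order on $V$, arcs $(x,y)$ and $(x',y')$ are *inverted* if $x<x'$ and $y>y'$, or vice versa. Let $q(D)$ be the minimum, over all orders, of the largest number of pairwise inverted arcs.

A *rainbow* in an ordered graph is a set of edges $x_iy_i$ with $x_1<\dots<x_r<y_r<\dots<y_1$. The *queue number* $\mathrm{qn}(\Gamma)$ is the minimum, over all orders, of the size of a largest rainbow [9].

**Lemma 5.** For a simple graph $\Gamma$ we have $q(\Gamma)=2\,\mathrm{qn}(\Gamma)$. Adding loops increases $q$ by at most one.

*Proof.* The two orientations of the edges of a rainbow are pairwise inverted. Conversely, among pairwise inverted arcs, the forward arcs form a rainbow, so do the backward arcs, and at most one arc is a loop. ∎

**Theorem 6.** Let $D$ be a digraph on $n\ge2$ vertices.

1. Every ontology with a model on $D$ has a $q(D)$-convex model of dimension $n-1$.
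2. Some ground ontology with closed specifiers has a model on $D$, but each of its weakly $k$-convex models has $k\ge q(D)$ and dimension at least $n-1$.
3. The bounds in (2) are also forced by an ontology, again with a model on $D$, that consists of a fixed TBox of six inclusions and an ABox of size $O(n^4)$.

The ontologies in (2) and (3) have no negative role inclusions and mention only the time points $0$ and $1$.

For a family $\mathcal G$ of subsets of $D$, let $\mathcal O(\mathcal G)$ consist of the following axioms, for all $x,y,z\in V$ and $G\in\mathcal G$:

$$A_x(z)\ \text{ if } z\ne x,\qquad L_G(x,y)\ \text{ if }(x,y)\in G,\qquad \textstyle\sqcap_{x\in V}A_x\sqsubseteq\bot,$$

$$L_G\sqsubseteq Q_{xy}@[\mathsf{between}{:}[0,1]]\ \text{ if }(x,y)\notin G,$$

$$\exists Q_{xy}@[\mathsf{time}{:}0]\sqsubseteq A_x,\qquad \exists Q_{xy}^-@[\mathsf{time}{:}1]\sqsubseteq A_y.$$

Here $A_x$ means "different from $x$". Every geometric model of $\mathcal O(\mathcal G)$ satisfies

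$$(u,v)\in\eta(L_G),\quad u\notin\eta(A_x),\quad v\notin\eta(A_y)\quad\Longrightarrow\quad(x,y)\in G.\tag{$*$}$$

*Proof (Sketch).* For (1), each point of a simplex copies the largest vertex in its support. For (2), convexity of the regions $\eta(A_x)$ forces a linear order on $V$ in which the midpoint of two individuals behaves like the larger one. If $G$ consists of pairwise inverted arcs, then by $(*)$ no two of them share a piece of $\eta(L_G)$. ∎

**Corollary 7.**

1. The least $k$ such that all ontologies with a model on a finite simple graph $\Gamma$ have a $k$-convex model is $2\,\mathrm{qn}(\Gamma)$.
2. For the ontologies with an $n$-element model, this least $k$ is $n$.
3. Every ontology with a model on a finite planar graph, possibly with loops, has an $85$-convex model.
4. For all large even $n$, some ground ontology of polynomial size, with closed specifiers and a model on a cubic $n$-vertex graph, has weakly $k$-convex models only for $k=\Omega(n^{1/6})$.

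*Proof.* Item 1 follows from Lemma 5 and Theorem 6. For item 2, note that $q(V\times V)=n$. For item 3, planar graphs have queue number at most $42$ [2, 5]. For item 4, there are cubic graphs $D$ with queue number $\Omega(n^{1/6})$ [14], and Appendix A shows that $\mathcal O(\{D\})$ then needs at least $q(D)/3$ pieces. ∎

The exact formula uses the convexity of concepts. A polynomial lower bound on sparse graphs survives without it.

**Proposition 8.** For every large $n$ there is an ontology $\mathcal O(\mathcal G)$ with $|\mathcal G|=4$ and a model on the graph obtained by subdividing each edge of $K_{n,n}$ once, with the following property. If the four regions $\eta(L_G)$ of a geometric model are unions of $k$ convex sets, then $k=\Omega((n/\log n)^{1/4})$, whatever the other regions are.

## 4 Adding Anonymous Individuals

Theorem 6 refers to the graph of a whole finite model, including the witnesses of existential restrictions. We now show that these witnesses can account for the entire cost.

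**Theorem 9.** For every $b\ge1$ there is an ontology $\mathcal O_b$ with $O(b^2)$ symbols that has a $2^b$-convex model, while each of its weakly $k$-convex models, of any finite dimension, has $k\ge2^{(b-1)/2}$. It has one concept assertion and no role assertions or negative role inclusions. Its only non-Horn specifier is $[\mathsf{between}{:}[0,1]]$.

Each element stores two $b$-bit labels, its own and that of its predecessors, and has a successor with every possible label. We use two annotation names for the bits, also written $0$ and $1$. We abbreviate $E@[p_1{:}z_1,\dots,p_r{:}z_r]$ by $E^{z_1\dots z_r}$. The $z_j$ below are object variables and $e$ ranges over $\{0,1\}$. The ontology $\mathcal O_b$ consists of

$$T(o),\qquad T\sqsubseteq \mathit{Bit}^e,\qquad T\sqsubseteq\exists L^-,\qquad \exists L^-\sqsubseteq T,\tag{E1}$$

the following axioms for $1\le i\le b$,

$$\textstyle\sqcap_{j\le b}\mathit{Bit}^{z_j}\sqsubseteq\exists R^{z_1\dots z_b},\qquad R^{z_1\dots z_b}\sqsubseteq L,\qquad \exists(R^{z_1\dots z_b})^-\sqsubseteq H_i^{z_i},\tag{E2}$$

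$$L\sqsubseteq Q_i@[\mathsf{between}{:}[0,1]],\qquad \exists Q_i@[\mathsf{time}{:}e]\sqsubseteq H_i^e,\qquad \exists Q_i^-@[\mathsf{time}{:}e]\sqsubseteq H_{b+i}^e,\tag{E3}$$

and the following axioms for $1\le i\le 2b$:

$$H_i^0\sqcap H_i^1\sqsubseteq\bot,\tag{E4}$$

$$\textstyle H_i^{1-e}\sqcap\big(\sqcap_{j\ne i}\mathit{Bit}^{z_j}\big)\sqsubseteq N^{z_1\dots z_{i-1}\,e\,z_{i+1}\dots z_{2b}},\qquad N^{z_1\dots z_{2b}}\sqcap\big(\sqcap_{j\le 2b}H_j^{z_j}\big)\sqsubseteq\bot.\tag{E5}$$

*Proof (Sketch).* As in Theorem 6, convexity induces a linear order, now on all of $\eta(T)$. Finite dimension bounds the number of successive groups of points that each contain $2k+1$ different labels. If $2^b>2k^2$, then passing to successors within one piece of $\eta(L)$ turns any such sequence of groups into a longer one. ∎

## 5 Removing Temporal Uncertainty

Neither lower bound applies to Horn ontologies. The *ABox graph* joins two distinct individuals if they occur together in a role assertion. It is *$\delta$-degenerate* if its vertices can be ordered so that each has at most $\delta$ later neighbours.

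**Theorem 10.** Every satisfiable Horn ontology with a $\delta$-degenerate ABox graph has a weakly $(2\delta+7)$-convex model. For Horn specifiers, its concept regions are polytopes and its role regions are unions of at most $2\delta+7$ pairwise disjoint polytopes.

*Proof (Sketch).* The arcs from each individual to its $i$-th later neighbour span a simplex, and these simplices are pairwise disjoint. Six further polytopes supply all existential witnesses. Each point satisfies the facts shared by the vertices that support it. ∎

So $13$ pieces suffice on cubic ABox graphs, and $7$ suffice without role assertions. The theorem says nothing about the regions of non-Horn specifiers. Its dependence on $\delta$ is optimal up to a constant factor.

**Proposition 11.** For every $k\ge1$, some satisfiable Horn ontology with a $(2k+1)$-degenerate ABox graph has no weakly $k$-convex model. Its TBox is $\{\exists R@[\mathsf{during}{:}[0,1]]\sqsubseteq\bot\}$.

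## 6 Related Work

**Geometric Models.** The closest work is [4]. Its convex models build on Gutiérrez-Basulto and Schockaert [8], who also observed that role disjointness can rule out convex models. Later work studies faithfulness [11] and compares the guarantees of embedding methods [3]. Redlich and Bosse [13] use finite unions of boxes to regain expressivity in a role-free metric temporal logic. We know of no earlier connection between geometric models and graph layouts.

**Convex Sets and Orders.** The partition of a simplex used for Theorem 6(1) is due to Franke and Muthiah [6], as is the use of Helly's theorem to show that its dimension is optimal. They treat unary predicates only. The condition that this partition imposes on a convex role is closure under coordinatewise maximum, known from constraint satisfaction [10]. Our ordering lemma (Lemma 12) shows that convexity forces such an order. Proposition 8 applies the Radon theorem of Alon and Smorodinsky [1] for unions of convex sets. The three cyclic layers of witnesses in Theorem 10 adapt a device from two-variable logic [7].

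## 7 Conclusion

No constant number of convex pieces per role extends the existence theorem of [4] to the full temporal language. With convex concepts, the worst-case number on a finite simple graph is twice its queue number, and existential restrictions can make the number superpolynomial in the size of the ontology. For the regions of the Horn fragment, it is bounded linearly in the degeneracy of the data. We leave open the exact value on each graph in the Horn case, and the largest value attainable by an ontology of a given size that has a finite model.

## A Proof of Theorem 6

We write $u\circ u'$ for the midpoint $(u+u')/2$.

**Lemma 12.** Let $(N_\gamma)_{\gamma\in C}$ be convex subsets of $\mathbb R^m$ with empty intersection. Let $U\subseteq\mathbb R^m$ and let $c\colon U\to C$ be a colouring with $u\in N_\gamma$ whenever $\gamma\ne c(u)$. Then $U$ has a linear order such that $u<u'$ and $c(u)\ne c(u')$ imply $u\circ u'\notin N_{c(u')}$.

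*Proof.* Put $u\prec u'$ if $c(u)\ne c(u')$ and $u\circ u'\in N_{c(u)}$. Suppose that $u_1\prec\dots\prec u_r\prec u_1$ is a cycle of distinct points, with indices taken modulo $r$. Let $g$ be their average.

Fix $\gamma$. The pairs $\{u_i,u_{i+1}\}$ with $c(u_i)=\gamma$ are pairwise disjoint, because $c(u_{i+1})\ne\gamma$. Their midpoints lie in $N_\gamma$. Every point of the cycle outside these pairs has a colour other than $\gamma$, so it also lies in $N_\gamma$. Hence $g$ is a convex combination of points of $N_\gamma$. Thus $g\in N_\gamma$ for every $\gamma$, a contradiction.

So $\prec$ is acyclic and extends to a linear order $<$. If $u<u'$ have different colours, then $u\circ u'\in N_{c(u')}$ would give $u'\prec u$, which is impossible. ∎

**Item 1.** Let $\mathcal I$ be a model on $D$, and number $V$ as $1,\dots,n$ in an order attaining $q(D)$. Let $\Sigma\subseteq\mathbb R^{n-1}$ be a simplex with vertices $s_1,\dots,s_n$. For $u\in\Sigma$, let $c(u)$ be the largest index at which $u$ has a positive barycentric coordinate. Then

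$$c((1-\lambda)u+\lambda u')=\max(c(u),c(u'))\qquad(0<\lambda<1).\tag{1}$$

Keep the annotations and timeline of $\mathcal I$, and put $\eta(a)=s_{a^{\mathcal I}}$. Replace every extension and snapshot by its preimage under $c$ or $c\times c$. Points outside $\Sigma$ take part in no fact.

The temporal conditions are evaluated tuple by tuple, and $c$ is surjective. Hence, under every assignment, each role and each basic concept denotes the preimage of its extension in $\mathcal I$. Preimages preserve inclusions, intersections and disjointness, and the assertions hold because $c(s_i)=i$. So we have a geometric model.

By (1), the preimage of any subset of $V$ is convex. Order the arcs componentwise. Two arcs are incomparable exactly when they are inverted, so Dilworth's theorem partitions $D$ into $q(D)$ chains. The componentwise maximum of two arcs in a chain is one of the two. By (1), the preimage of any subset of a chain is therefore convex. Every role region is a union of $q(D)$ such preimages.

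**Item 2.** For any $\mathcal G$, the ontology $\mathcal O(\mathcal G)$ has the following model on $D$. Let $A_x=V\setminus\{x\}$ and $L_G=G$. Let $Q_{xy}$ hold at time $0$ on the arcs whose source is not $x$, and at time $1$ on the arcs whose target is not $y$.

To verify $(*)$, suppose that $(x,y)\notin G$ and $(u,v)\in\eta(L_G)$. Then $(u,v)$ is in $Q_{xy}$ at time $0$ or at time $1$. So $u\in\eta(A_x)$ or $v\in\eta(A_y)$.

Now let $\mathcal G$ contain all subsets of $D$, and take a weakly $k$-convex model of dimension $m$. The $n$ convex sets $N_x=\eta(A_x)$ have empty intersection, and $\eta(z)\in N_x$ for $z\ne x$. In particular the vectors $\eta(z)$ are distinct, and any $n-1$ of the sets meet. Helly's theorem gives $m\ge n-1$.

Apply Lemma 12 with $c(\eta(x))=x$ to order $V$. In this order, $D$ contains $q=q(D)$ arcs $(x_i,y_i)$ with

$$x_1<\dots<x_q,\qquad y_1>\dots>y_q.$$

Let $G$ be the set of these arcs. Suppose that arcs $i<j$ lie in one piece of $\eta(L_G)$. Their midpoint $(u,v)$ then lies in $\eta(L_G)$, with $u\notin N_{x_j}$ and $v\notin N_{y_i}$. By $(*)$ we get $(x_j,y_i)\in G$. But the only arc of $G$ with source $x_j$ is $(x_j,y_j)$. Hence $k\ge q$.

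For Corollary 7(4), run the same argument with $\mathcal G=\{D\}$. If a piece of $\eta(L_D)$ contains $r$ of the inverted arcs, then the largest of their sources has an arc of $D$ to each of their $r$ targets. In a cubic graph this gives $r\le3$, so $k\ge q/3$.

**Item 3.** The TBox has object variables $z,w$ and a set variable $X$:

$$\begin{aligned}
R@\lfloor\mathsf{not}{:}X.\mathsf{not}\rfloor&\sqsubseteq L@[\mathsf{not}{:}X.\mathsf{not}],\\
L@\lfloor\mathsf{not}{:}z\rfloor&\sqsubseteq Q@[\mathsf{id}{:}z,\mathsf{between}{:}[0,1]],\\
\exists Q@[\mathsf{id}{:}z,\mathsf{time}{:}0]\sqcap\mathit{Fst}@[\mathsf{id}{:}z,\mathsf{val}{:}w]&\sqsubseteq A@[\mathsf{id}{:}w],\\
\exists Q^-@[\mathsf{id}{:}z,\mathsf{time}{:}1]\sqcap\mathit{Snd}@[\mathsf{id}{:}z,\mathsf{val}{:}w]&\sqsubseteq A@[\mathsf{id}{:}w],\\
B@[\mathsf{id}{:}z]\sqcap A@[\mathsf{id}{:}z]\sqcap\mathit{Next}@[\mathsf{id}{:}z,\mathsf{val}{:}w]&\sqsubseteq B@[\mathsf{id}{:}w],\\
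B@[\mathsf{id}{:}\mathsf{end}]&\sqsubseteq\bot.
\end{aligned}$$

Let $V=\{1,\dots,n\}$. Take annotation names $\langle x\rangle$ and $\langle x,y\rangle$ for $x,y\in V$, and let $\langle n+1\rangle=\mathsf{end}$. The ABox contains:

- for each arc $(x,y)$, the assertion $R(x,y)$ annotated with all pairs $\mathsf{not}{:}\langle x',y'\rangle$ such that $(x',y')\ne(x,y)$;
- $A(y)@[\mathsf{id}{:}\langle x\rangle]$ for all $y\ne x$;
- for every individual and all $x,y\in V$, the concepts $\mathit{Fst}@[\mathsf{id}{:}\langle x,y\rangle,\mathsf{val}{:}\langle x\rangle]$, $\mathit{Snd}@[\mathsf{id}{:}\langle x,y\rangle,\mathsf{val}{:}\langle y\rangle]$, $\mathit{Next}@[\mathsf{id}{:}\langle x\rangle,\mathsf{val}{:}\langle x+1\rangle]$ and $B@[\mathsf{id}{:}\langle1\rangle]$.

For $G\subseteq V\times V$, write $L_G$ for $L$ with the closed specifier that lists $\mathsf{not}{:}\langle x,y\rangle$ for all $(x,y)\notin G$. A model on $D$ is obtained from the asserted facts by setting $L_G=D\cap G$, interpreting $Q$ with identifier $\langle x,y\rangle$ like $Q_{xy}$ above, and setting $B@[\mathsf{id}{:}\langle x\rangle]=\{x,\dots,n\}$.

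In a weakly $k$-convex model, let $K$ be the convex hull of the vectors $\eta(x)$. Every concept in the third group of assertions contains $K$. By the last two inclusions, the convex sets $N_x=K\cap\eta(A@[\mathsf{id}{:}\langle x\rangle])$ have empty intersection. For $G\subseteq D$, the first inclusion puts the arcs of $G$ into $\eta(L_G)$. The next three give $(*)$ for $u,v\in K$, with $N_x$ in place of $\eta(A_x)$. The argument for item 2 uses only points of $K$, so it applies unchanged. ∎

## B Proof of Proposition 8

We use [1, Theorem 1.5]. There is a constant $C$ such that every set of at least $Cdt^2\log(t+1)$ points in $\mathbb R^d$ has a partition into two parts with this property: any two unions of $t$ convex sets that contain the respective parts intersect.

Apply it to the $n^2$ points $(\mathbf e_i,\mathbf e_j)\in\mathbb R^{2n}$, where the $\mathbf e_i$ are unit vectors. For some $t=\Omega(\sqrt{n/\log n})$ we obtain such a partition $I_0\cup I_1$ of the pairs $(i,j)$. Let $V$ consist of vertices $x_i$, $y_j$ and $w_{ij}$. For $e\in\{0,1\}$, put

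$$G_e=\{(w_{ij},x_i):(i,j)\in I_e\},\qquad G'_e=\{(w_{ij},y_j):(i,j)\in I_e\}.$$

Let $\mathcal G$ consist of these four sets. In a geometric model of $\mathcal O(\mathcal G)$, define

$$M_e=\{(u,v):(w,u)\in\eta(L_{G_e})\text{ and }(w,v)\in\eta(L_{G'_e})\text{ for some }w\}.$$

This is a union of at most $k^2$ convex sets, and it contains $(\eta(x_i),\eta(y_j))$ for all $(i,j)\in I_e$.

For each point $u$, choose a vertex $c(u)$ with $u\notin\eta(A_{c(u)})$. By $(*)$, if $(u,v)\in M_e$ then $(c(u),c(v))=(x_i,y_j)$ for some $(i,j)\in I_e$. So $M_0$ and $M_1$ are disjoint. Their preimages under the linear map $(\mathbf e_i,\mathbf e_j)\mapsto(\eta(x_i),\eta(y_j))$ are disjoint unions of $k^2$ convex sets that contain the two parts. Hence $k^2>t$. ∎

## C Proof of Theorem 9

**Lemma 13.** Let a non-empty convex set $K\subseteq\mathbb R^m$ be coloured with finitely many colours, so that the complement in $K$ of each colour class is convex. Then there is a map $\ell\colon K\to\{0,\dots,\dim K\}$ such that $\ell(u\circ u')=\max(\ell(u),\ell(u'))$ and each level $\ell^{-1}(i)$ has at most two colours.

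*Proof.* Every union of classes is an intersection of complements, so it is convex. We use induction on $\dim K$, the case $0$ being trivial. Interiors are taken in the affine hull of $K$.

A class that meets $\operatorname{int}K$ has non-empty interior. Otherwise it lies in a hyperplane. Each point of $\operatorname{int}K$ is a midpoint of two points of $K$ off that hyperplane, so it would lie in the complement of the class.

Suppose that three colours occur in $\operatorname{int}K$. Let $C_1,C_2$ be two of these classes and let $C_3=K\setminus(C_1\cup C_2)$. Choose $u_i\in\operatorname{int}C_i$ for $i=1,2,3$. The segment $[u_1,u_2]$ lies in $\operatorname{int}(C_1\cup C_2)$ and contains a point $z$ in the closure of both $C_1$ and $C_2$. For $i=1,2$, the convex set $C_i\cup C_3$ has $z$ in its closure and $u_3$ in its interior, so it contains $(z,u_3]$. Hence $(z,u_3]\subseteq C_3$. This contradicts $z\in\operatorname{int}(C_1\cup C_2)$.

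So at most two colours occur in $\operatorname{int}K$. Let $K'$ be the union of the other classes. If $K'$ is empty, take $\ell$ constant. Otherwise $K'$ is convex and disjoint from $\operatorname{int}K$. Some non-constant affine function $h$ then satisfies $h\ge0$ on $K$ and $h\le0$ on $K'$. Thus $K'$ lies in the convex set $K_0=K\cap\{h=0\}$, which has smaller dimension.

Define $\ell$ on $K_0$ by induction, and set $\ell=\dim K$ elsewhere. A midpoint lies in $K_0$ exactly when both endpoints do, so $\ell$ is as required. ∎

**Upper bound.** Take as individuals the pairs $(\beta,\alpha)$ of $b$-bit words, read as words of $2b$ bits. Interpret the names as follows, with $o$ arbitrary.

- $T$, $\mathit{Bit}^0$ and $\mathit{Bit}^1$ hold everywhere.
- $H_i^e$ holds where bit $i$ is $e$, and $N^\gamma$ holds everywhere except at $\gamma$.
- $R^{\beta'}$ consists of all arcs $((\beta,\alpha),(\beta',\beta))$, and $L$ is the union of these relations.
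- $Q_i$ holds at time $e$ on the $L$-arcs whose source has bit $i$ equal to $e$.

This is a model of $\mathcal O_b$. In the lexicographic order, no two arcs of one $R^{\beta'}$ are inverted. So $q(L)\le2^b$, and Theorem 6(1) applies.

**Lower bound.** Take a weakly $k$-convex model of dimension $m$. The set $K=\eta(T)$ is convex and non-empty. By (E1) and (E2), each $u\in K$ has an $L$-successor and an $L$-predecessor. By (E3) and (E4), it lies in exactly one of $H_i^0$ and $H_i^1$ for each $i\le2b$. These bits form its *colour* $c(u)=(\beta(u),\alpha(u))$, and we call $\beta(u)$ its *label*. We have three facts.

- **(a)** For every label, each $u\in K$ has an $L$-successor in $K$ with that label. This follows from (E1) and (E2).
- **(b)** If $u,v\in K$ and $(u,v)\in\eta(L)$, then $\alpha(v)=\beta(u)$. This follows from (E3) and (E4).
- **(c)** For every colour $\gamma$, the set $\{u\in K:c(u)\ne\gamma\}$ equals $K\cap\eta(N^\gamma)$ by (E5), and so is convex.

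By (c) and Lemma 12, $K$ has a linear order with

$$u<u'\ \text{ and }\ c(u)\ne c(u')\quad\Longrightarrow\quad c(u\circ u')=c(u').\tag{2}$$

Assume that $2^b>2k^2$. A *block* is a set of $2k+1$ points of $K$ with distinct labels. Write $B<B'$ if every point of $B$ precedes every point of $B'$. By (a) and the pigeonhole principle, each $u\in K$ has a block $B(u)$ such that $\{u\}\times B(u)$ lies in a single piece $P(u)$ of $\eta(L)$. In particular, blocks exist.

*Every sequence of blocks $B_1<\dots<B_M$ has $M\le m+1$.* Take $\ell$ from Lemma 13, and let $u$ have the largest level in $B_j$. The block $B_{j+1}$ has at least three colours, so it contains a point $u'$ whose colour does not occur on level $\ell(u)$. By (2), the point $u\circ u'$ has that colour too. Its level $\max(\ell(u),\ell(u'))$ therefore differs from $\ell(u)$, which gives $\ell(u')>\ell(u)$. So the largest level in $B_j$ increases strictly with $j$.

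Now take such a sequence with $M$ maximal. It has $M(2k+1)$ points, so for some piece $P$ more than $2M$ of them satisfy $P(u)=P$. List these points in increasing order. Consecutive entries with equal labels lie in different blocks, so there are at most $M-1$ such consecutive pairs. Keep the first entry of each run of equal labels. This leaves points $u_1<\dots<u_r$ with $r>M$ and $\beta(u_i)\ne\beta(u_{i+1})$.

We claim that $B(u_i)<B(u_{i+1})$. Let $v\in B(u_i)$ and $v'\in B(u_{i+1})$. By (b) we have $\alpha(v)\ne\alpha(v')$, so $v$ and $v'$ have different colours. Suppose that $v'<v$. Then (2) gives

$$\alpha(v\circ v')=\alpha(v)=\beta(u_i),\qquad \beta(u_i\circ u_{i+1})=\beta(u_{i+1}).$$

But $(u_i\circ u_{i+1},\,v\circ v')\in P$ by convexity, which contradicts (b). This proves the claim.

Hence $B(u_1)<\dots<B(u_r)$ with $r>M$, contrary to the choice of $M$. Therefore $2^b\le2k^2$. ∎

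## D Proof of Theorem 10

Let $\mathcal I$ be a model of the Horn ontology $\mathcal O$. Empty every extension $E_F$ and snapshot $E_{F,j}$ for which $F$ contains a value not denoted by a name in $\mathcal O$. The result is still a model. Instances of an inclusion that use only named values are unaffected, and by safety all other instances now have an empty left-hand side.

Let $\mathcal P$ be the set of non-empty relations $P^{\mathcal I}$, over all assignments and all $\exists P$ occurring in $\mathcal O$. After the previous step, $\mathcal P$ is finite.

**The space.** Let $Z$ consist of the individual names of $\mathcal O$ (add one if there are none) and of witnesses $w_{\rho,i}$ for $\rho\in\mathcal P$ and $i\in\mathbb Z_3$. The witness $w_{\rho,i}$ is in *layer* $i$, and the names are in layer $0$. Put $h(a)=a^{\mathcal I}$, and let $h(w_{\rho,i})$ be any element of the range of $\rho$.

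Let $\Sigma\subseteq\mathbb R^Z$ be the simplex spanned by the unit vectors $\mathbf e_z$. For $u\in\Sigma$, let $\mu_i(u)$ be its total weight on layer $i$, and let $\Pi(u)=h(\operatorname{supp}u)$.

**The pieces.** Order the names so that each has at most $\delta$ later neighbours. Let $f_0(a)=a$, and for $1\le i\le\delta$ let $f_i(a)$ be the $i$-th later neighbour of $a$, if it exists. Define the polytopes

$$Y_i=\operatorname{conv}\{(\mathbf e_a,\mathbf e_{f_i(a)}):f_i(a)\text{ exists}\}\qquad(0\le i\le\delta),$$

$$W_i=\operatorname{conv}\{(\mathbf e_z,\mathbf e_{w_{\rho,i+1}}):h(z)\in\operatorname{dom}\rho\}\cap\{(u,v):\mu_i(u)\ge\tfrac13\}\qquad(i\in\mathbb Z_3).$$

Let $Y_i^-$ and $W_i^-$ be their mirror images under $(u,v)\mapsto(v,u)$. Since $Y_0^-=Y_0$, we have $2\delta+7$ pieces in all. They are pairwise disjoint, for the following reasons.

- Let $r$ be the linear function that sends $\mathbf e_a$ to the position of $a$ in the order. On $Y_i$ we have $r(v)=\sum_a u_a\,r(\mathbf e_{f_i(a)})$, which for fixed $u$ increases strictly with $i$. So the $Y_i$ are disjoint, and so are their mirror images.
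- For $i\ge1$, the difference $r(v)-r(u)$ is positive on $Y_i$ and negative on $Y_i^-$.
- In $Y_i$ and $Y_i^-$ both coordinates are supported on names. In $W_i$ and $W_i^-$ one coordinate is supported on witnesses.
- Different $W_i$ have second coordinates in different layers, and symmetrically for the $W_i^-$. A point of $W_i\cap W_j^-$ would force $i=j+1$ and $j=i+1$, which is impossible in $\mathbb Z_3$.

Attach to each point of a piece a non-empty set of pairs:

$$\Pi(u,v)=\{(h(a),h(f_i(a))):a\in\operatorname{supp}u\}\ \text{ on }Y_i,\qquad \Pi(u,v)=\bigcup\{\rho:w_{\rho,i+1}\in\operatorname{supp}v\}\ \text{ on }W_i.$$

On mirror images, put $\Pi(v,u)=\Pi(u,v)^{-1}$. By construction,

$$\Pi(u)\subseteq\operatorname{dom}\Pi(u,v),\qquad \Pi(v)\subseteq\operatorname{ran}\Pi(u,v).\tag{3}$$

**The model.** Keep the annotations and timeline of $\mathcal I$, and put $\eta(a)=\mathbf e_a$. Place a point or pair $t$ in an extension or snapshot exactly when $\Pi(t)$ is defined and contained in the corresponding set of $\mathcal I$.

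A Horn specifier denotes the intersection of a non-empty family of such sets. Hence, under every assignment,

$$t\in\eta(X)\iff\Pi(t)\text{ is defined and }\Pi(t)\subseteq X^{\mathcal I}\tag{4}$$

whenever $X$ is $A@S$, $R@S$ or $R^-@S$ with $S$ Horn.

Equivalence (4) also holds for each $X=\exists P$ occurring in $\mathcal O$. The forward direction follows from (3). Conversely, suppose that $\Pi(u)\subseteq(\exists P)^{\mathcal I}$. Then $\rho=P^{\mathcal I}$ belongs to $\mathcal P$. Choose $i$ with $\mu_i(u)\ge1/3$. The pair $(u,\mathbf e_{w_{\rho,i+1}})$ lies in $W_i$ and is assigned the set $\rho$, so it lies in $\eta(P)$.

Since the sets $\Pi(t)$ are non-empty, (4) transfers all inclusions from $\mathcal I$, including the negative ones. It also gives the concept assertions. For a role assertion on $(a,b)$, the pair $(\mathbf e_a,\mathbf e_b)$ lies in some $Y_i$ or $Y_i^-$ and is assigned $\{(a^{\mathcal I},b^{\mathcal I})\}$. So we have a geometric model of $\mathcal O$.

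Finally, within $\Sigma$ or within one piece, the condition $\Pi(t)\subseteq X^{\mathcal I}$ says that certain coordinates vanish. It therefore defines a possibly empty polytope. ∎

## E Proof of Proposition 11

Let $M=(2k+1)^{2^{k^2}}$. Take individuals $1,\dots,M$, and one further individual for each subset $x=\{y_0<\dots<y_{2k}\}$ of $\{1,\dots,M\}$. Assert $R(x,y_i)@[\mathsf{time}{:}(i\bmod2)]$ for all $x$ and $i$. No pair is asserted at both times, so the ontology is satisfiable. Listing the subsets first shows that its ABox graph is $(2k+1)$-degenerate.

In a weakly $k$-convex model, the regions of $R$ at times $0$ and $1$ are disjoint. Let their pieces be $K_1,\dots,K_k$ and $K'_1,\dots,K'_k$. The asserted pairs in $K_s$ and those in $K'_t$ have disjoint compact convex hulls. So there are affine functions $\varphi_{st}$ and $\psi_{st}$ such that $\varphi_{st}(u)+\psi_{st}(v)$ is positive on the former and negative on the latter.

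By the Erdős–Szekeres theorem, a sequence of $r^2$ reals has a weakly monotone subsequence of length $r$. Applying this $k^2$ times gives a subset $x=\{y_0<\dots<y_{2k}\}$ on which every map $y\mapsto\psi_{st}(\eta(y))$ is weakly monotone.

Two of the $k+1$ pairs $(x,y_i)$ with $i$ even lie in the same piece $K_s$. Let their indices be $i<j$. The pair $(x,y_{i+1})$ lies in some $K'_t$. Then $\psi_{st}(\eta(y_{i+1}))$ is strictly smaller than both $\psi_{st}(\eta(y_i))$ and $\psi_{st}(\eta(y_j))$, which contradicts monotonicity. ∎
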